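# FLEXIBILITY AND ACCURACY IN ESTIMATION OF A MULTIVARIATE MODE

Claude

*Autonomous unpublished manuscript*

A mode in $k$ dimensions may be estimated by the centroid of a smallest set, from a class $\mathscr S$, that holds $r$ of $n$ observations. We determine how much is gained by enlarging $\mathscr S$, for densities with three bounded derivatives near a nondegenerate mode. Suppose that $\mathscr S$ contains the balls, that its members are not too thin and admit small changes of volume, and that ties are broken without reference to the data. If its Vapnik–Chervonenkis dimension is limited to $O(n^v)$, $0\le v\le 2/(k+6)$, then the best maximum risk, over all such classes and all $r$, is $n^{-(2+v)/(k+7)+o(1)}$. For convex sets in the plane, with $r$ between $n^{2/3+\gamma}$ and a small multiple of $n$, the centroid is shown to fluctuate on the scale $n^{3/14+o(1)}r^{-4/7}$. This gives the rate $n^{-5/22+o(1)}$ for the mode. Under symmetry it gives $n^{-5/14+o(1)}$, which is faster than the cube root rate.

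*Key words and phrases.* Mode, minimum volume set, lower bound, convex sets, cube root asymptotics.

## 1. Introduction.

Sager [13] estimates the mode $\theta$ of a density on $E^k$ by a point $\theta_n$, such as the centroid, of a smallest set $S_n\in\mathscr S$ holding $r$ observations. His classes $\mathscr S$ are built from a bounded number of polynomial regions. At a quadratic peak he obtains the rate $n^{-1/(2k+4)}$, apart from a logarithm. He expects sharper rates, and in his Section 4 he suggests that a more flexible class ought to give a better estimate. His bounds, however, are the same for every class.

Later work has settled what arbitrary estimators can do. If only a quadratic peak is assumed, the minimax rate is $n^{-1/(k+4)}$. Histograms attain it [1], and nearest neighbor balls do so up to logarithms [7], so flexibility cannot improve the exponent. With three derivatives the minimax rate is $n^{-2/(k+6)}$ (Tsybakov [18]). But the center of a window with a sharp edge obeys cube root asymptotics (Chernoff [6], Venter [21], Kim and Pollard [10]), and balancing this error against the bias leads only to $n^{-2/(k+7)}$.

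We show that flexibility closes this gap, and we find the rate of exchange. Section 2 proves that a regular class of Vapnik–Chervonenkis (VC) dimension $O(n^v)$ cannot give a better exponent than
$$\frac{2+v}{k+7},\qquad 0\le v\le\frac2{k+6},$$
whatever $r$ is used. The case $v=0$ covers each of Sager's classes of degree at least two. Section 3 constructs classes attaining the exponent for every $v$ and $k$. At the upper end of the range it equals Tsybakov's.

Section 4 treats the convex sets in the plane, which were proposed for this purpose in [14]. For estimating a convex level set, the order $n^{-2/7}$ goes back to Hartigan [9]; see also [12], [19] and the survey [5]. The resulting bound on the centroid is worse than the rate $n^{-1/3}$ of the minimum volume ellipsoid [8]. We prove that the errors along the boundary cancel, and that the true exponent is $5/14$. For the mode, convex sets give the exponent $5/22$, strictly between the $2/9$ of fixed regular classes and the minimax $1/4$.

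Two ideas are borrowed. The example in Section 3 builds into a single set the averaging of cube root estimators over subsamples, studied in [2] and [16]. Sections 2 and 4 learn about a maximizer by translating a quadratic drift. This device is familiar for Brownian motion [11] and, as statistical tilt symmetry, for disordered systems [15].

The results concern centroids, and factors $n^{o(1)}$ are left undetermined. The lower bound of Section 2 does not cover classes, such as the cubes, that omit the balls.

## 2. A lower bound for $\theta_n$.

Write $|S|$ for volume and $B(x,\rho)$ for a closed ball. Positive constants $c,C$ may change from line to line. Put $\kappa=(\log n)^2$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$, uniformly in the parameters involved. Polynomially many such events may be intersected. We make the usual measurability assumptions on suprema.

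**DEFINITION 2.1.** Fix a sufficiently large $L\ge L_0(k)$. A density $f$ belongs to $\mathscr F$ if $\int|x|f\le L$ and there is a point $\theta$, $|\theta|\le1$, such that $f$ is $C^3$ on $B(\theta,1/L)$, its derivatives of orders $0$ to $3$ are bounded there by $L$, and
$$f(x)\le f(\theta)-L^{-1}\min(1,|x-\theta|^2)\quad\text{for all }x.$$

**DEFINITION 2.2.** A class $\mathscr S=\mathscr S_n$ of Borel sets of positive volume is *regular of order $v$* if, for some $\beta$ free of $n$,

(a) it contains all closed balls and has VC dimension at most $\beta n^v$;

(b) $(\operatorname{diam}S)^k\le\beta|S|<\infty$ for each $S\in\mathscr S$;

(c) for each $S\in\mathscr S$ and $|z|\le\frac12$, some $S'\in\mathscr S$ has $|S'|=(1+z)|S|$ and $|S\triangle S'|\le\beta|z||S|$.

The closures of the sets in Definition 2.3 of [13], with degree at least two, form a regular class of order $0$. They are semialgebraic of bounded complexity, so the VC dimension is finite. Each meets every line in a bounded number of intervals, so dilation about one of its points gives (c).

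Let $S_n$ have least volume among the members of $\mathscr S$ holding at least $r=r(n)$ observations. Among ties we take the first in an ordering of $\mathscr S$ that is fixed, or is drawn independently of the data. We consider any $r$ for which this defines $S_n$ almost surely. Let $\theta_n$ be the centroid of $S_n$, and put
$$R_n=\sup_{f\in\mathscr F}E\min(1,|\theta_n-\theta|),\qquad h_*=n^{-(1+v/2)/(k+7)}.$$

Below, $\Pi$ is the counting measure of the sample, and $\nu$ denotes both its mean measure and the density of that measure.

**LEMMA 2.1.** (i) *If a class picks out at most $n^{CV}$ subsets of any $2n$ points, $V\ge1$, then w.o.p. all its members satisfy*
$$|\Pi(A)-\nu(A)|\le\kappa\big(\sqrt{V\nu(A)}+V\big).$$

(ii) *Let $G=\sup_\varphi\int\varphi\,d\Pi$ over a class of functions bounded by one, and let $\Sigma^2=E\sup_\varphi\int\varphi^2d\Pi$. Then $|G-EG|\le\kappa(\Sigma+1)$ w.o.p.*

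PROOF. These follow from the relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1] and from Talagrand [17, Theorem 1.4], respectively. ∎

**THEOREM 2.1.** *Let $0\le v\le2/(k+6)$ and let $\mathscr S$ be regular of order $v$. For every choice of $r(n)$ and every $\eta>0$,*
$$R_n\ge n^{-(2+v)/(k+7)-\eta}\quad\text{for all large }n.$$

PROOF. Put $V=n^v$, and suppose that along a subsequence
$$R_n<n^{-\eta}h_*^2.\tag{2.1}$$
We pass to further subsequences freely. The main idea is to slide the density along a line. The least volume then changes at a speed governed by the error of the centroid, and (2.1) will not leave it room to fluctuate as much as it must.

*Step 1. Test densities.* Let $p(x)=c_k(1-|x|^2)_+$ be a density, and let $B(0,h)$ have $p$-probability $r/n$. Choose a smooth odd function $\psi$ of small $C^3$ norm, supported in $B(0,\frac12)$ and equal to $2\alpha y_1$ on $B(0,\frac14)$, with $\alpha>0$. Put
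$$p_\sigma(x)=p(x)+\sigma c_kh^3\psi(x/h),\qquad\sigma=0,1.$$
These densities and their translates by at most $\frac12$ lie in $\mathscr F$. Both have $B(0,h)$ as their level set of probability $r/n$, while the mode is $\sigma\alpha h^2e_1$.

Suppose $h$ stays away from zero. Lemma 2.1 shows that, in probability, $S_n$ has volume at most $|B(0,h)|+o(1)$ and content at least $r/n-o(1)$. Hence $|S_n\triangle B(0,h)|\to0$, and (b) gives $\theta_n\to0$. For $\sigma=1$ this contradicts (2.1). So $h\to0$. Set
$$\varepsilon=h^2,\qquad N=nh^kc_k(1-\varepsilon),\qquad M=N\varepsilon^2\asymp nh^{k+4}.$$

*Step 2. Small $r$.* Suppose $M\le\kappa^{30}V$. Then $h\le h_1=C(\kappa^{30}V/n)^{1/(k+4)}$. Compare $p$ with its translate by a vector of length $b=n^{-\eta/2}h_*^2=o(h_1)$. Under either density, a ball of radius $2h_1$ holds $r$ observations with probability tending to one. By (b) and (2.1), $S_n$ then lies in $B(0,Ch_1)$ with probability tending to one.

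Replace each observation outside this ball by a dummy symbol. The $\chi^2$ divergence between the two laws of one observation then satisfies
$$n\chi^2\le Cnh_1^{k+2}b^2\to0.$$
Indeed, the exponent $1-(1-v)\frac{k+2}{k+4}-\frac{4+2v}{k+7}$ is affine in $v$, negative at $0$, and zero at $2/(k+6)$.

So the samples can be coupled to agree in the ball with probability tending to one. Each of the two selected sets is then a minimizer for both samples, and the rule for ties makes them equal. This contradicts (2.1). From now on,
$$M>\kappa^{30}V,\qquad\delta:=\kappa(V/M)^{1/3}<\kappa^{-9}.$$

*Step 3. Localization.* Use the coordinate $y=x/h$, and let $B$ be the unit ball. The mean density is $\nu=N(1+\varepsilon g)\le CN$, where
$$g=\frac{1-|y|^2+\sigma h\psi(y)}{1-\varepsilon}$$
on the support. Define
$$H(S)=\frac{\Pi(S)-N|S|}{N\varepsilon},\qquad D(S)^2=\int_{S\triangle B}|g|.$$
Since $|g|\ge c\min(1,\operatorname{dist}(\cdot,\partial B))$, we have $|S\triangle B|\le C(D+D^2)$. Apply Lemma 2.1 to $S\setminus B$ and $B\setminus S$. W.o.p., for all $S\in\mathscr S$,
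$$|H(S)-H(B)+D^2|\le C\kappa^{-1/2}\delta^{3/2}(D+D^2)^{1/2}+C\delta^3.\tag{2.2}$$
The smallest ball $\hat B$ about $0$ holding $r$ points has radius $1+O(\kappa N^{-1/2})$, so $D(\hat B)=o(\delta)$. Also $H(S_n)\ge H(\hat B)$. Thus (2.2) forces $D(S_n)\le\delta$, and (b) gives $S_n\subset B(0,C)$.

Write $A=|S_n|$. We have $A\le|\hat B|$, and (2.2) gives $N(|B|-A)\le\Pi(B)-r+CN\varepsilon\delta^2$. Hence w.o.p.
$$A=|B|+o(\varepsilon).\tag{2.3}$$

Next we convert points into volume. W.o.p., whenever $S\in\mathscr S$, $S\subset B(0,C)$, $|S|\ge c$ and $\Pi(S)\ge r+j$ with $|j|=o(N)$,
$$N(A-|S|)\le Cj_--cj_++C\kappa^3V.\tag{2.4}$$
To see this, take $S'$ from (c) with $\kappa^3V/N\le|z|=o(1)$. Both sets lie in a bounded region, where $\nu=N(1+O(\varepsilon))$. Lemma 2.1, applied to differences of members of $\mathscr S$, gives
$$\Pi(S')-\Pi(S)=(1+o(1))Nz|S|.$$
Take $z=-j/(2N|S|)$ if $j\ge C\kappa^3V$, and $z=C(j_-+\kappa^3V)/N$ otherwise. Then $\Pi(S')\ge r$, which proves (2.4).

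*Step 4. Sliding the density.* Let $\nu_s(y)=\nu(y-se_1)$ for $s=0,t,2t,\dots$. Couple successive samples maximally. That is, a point at $y$ is moved with probability $\pi(y)=(1-\nu_{s+t}(y)/\nu_s(y))_+$ to an independent position with density proportional to $(\nu_{s+t}-\nu_s)_+$. Different points move independently. The backward transition has the same form.

Attach the subscript $s$ to the objects of Step 3 for the sample with mean $\nu_s$, and call its selected set $S_s$. Let $X_s$ be the first coordinate of the centroid of $S_s$, minus $s$. We claim that w.o.p., for a step $t=o(1)$ in either direction,
$$\frac{A_{s+t}-A_s}{\varepsilon}\le C(tX_s)_--c(tX_s)_++C|t|\Gamma,\tag{2.5}$$
where
$$\Gamma=|t|+h^2+h\delta+\frac{\kappa h}{\sqrt{M|t|}}+\frac{\delta^3h^2}{|t|}.$$

Condition on $\Pi_s$. On $S_s$ we have $\pi\le C\varepsilon|t|$. Apply Lemma 2.1 to the sets $S\cap\{\pi>u\}$ and integrate over $u$. This shows that the conditional mean number of departures from $S_s$ is
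$$\int_{S_s}\pi\,d\nu_s+O(\varepsilon|t|\kappa\sqrt{VN}).$$
Bernstein's inequality for $\int\pi\,d\Pi_s$ shows that the conditional mean number of arrivals is $\int_{S_s}(\nu_{s+t}-\nu_s)_+$, up to $C\kappa(\sqrt{N\varepsilon|t|}+1)$. A conditional application of the same inequality shows that both counts are within this last amount of their conditional means. Finally,
$$\int_{S_s}(\nu_{s+t}-\nu_s)=\frac{N\varepsilon}{1-\varepsilon}\Big[(2tX_s-t^2)|S_s|+O(h|t|\delta)\Big],$$
because the difference of the two translates of $\psi$ integrates to zero over $B_s$, and $|B_s\setminus S_s|\le C\delta$. Now apply (2.4) to the set $S_s$ and the sample $\Pi_{s+t}$. Since $N\varepsilon=M/h^2$, we obtain (2.5).

In the remaining steps, expectations are restricted to the event on which these estimates hold at all the polynomially many values of $s$ used. By (2.1),
$$E|X_s-\sigma\alpha h|\le n^{-\eta}h_*^2/h.\tag{2.6}$$

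*Step 5. The case $h\ge h_*$.* Take $\sigma=1$ and $t=h/\kappa$. Since $h_*\ge n^{-1/(k+6)}$, we have $Mh\ge cn^{1/(k+6)}$. Therefore $\Gamma=o(h)$. By (2.6), each step in (2.5) has expectation at most $-cth$. Summing up to $s\approx1/(2h)$ gives $E(A_s-A_0)\le-c\varepsilon$. This contradicts (2.3).

*Step 6. The case $h<h_*$.* Take $\sigma=0$ and put $\omega=M^{-1/3}V^{-1/6}$. Then $h\le C\omega$ and $h_*^2/h\le C\omega$. With $t=\omega/\kappa^3$ we have $\Gamma\le C\omega/\kappa^3$, because $M\omega\ge M^{1/2}\ge\kappa^{15}$. Let $T\sim\kappa^4\delta$ be a multiple of $t$. Using (2.5) in both directions, and then (2.6),
$$N\,E|A_T-A_0|\le CN\varepsilon T\omega/\kappa^3\le C\kappa^{-1/2}\sqrt{NT}.\tag{2.7}$$
Likewise $\kappa^3V\le N\varepsilon t\Gamma=o(\sqrt{NT})$.

For $s=0,T$, and for bounded $w\in N^{-1}\mathbb Z$ such that the class below is nonempty, let
$$G_s(w)=\sup\{\Pi_s(S)-\Pi_s(B_s):S\in\mathscr S,\ |S|\le w,\ D_s(S)\le\delta\}.$$
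Here $\Sigma^2\le CN\delta$ by Lemma 2.1(i), since $N\delta\ge\kappa^3V$. By part (ii), w.o.p. for all these $w$,
$$|G_s(w)-EG_s(w)|\le C\kappa\sqrt{N\delta}=o(\sqrt{NT}).$$

Let $w$ be the first grid point above $\max(A_0,A_T)$. Then $G_s(w)+\Pi_s(B_s)\ge r$, because $S_s$ is among the competitors. By (2.4) and (2.7), this sum is also at most $r+o_P(\sqrt{NT})$. Consequently the pair $(Y,Y')=(\Pi_0(B_0),\Pi_T(B_T))$ lies within $o_P(\sqrt{NT})$ of the deterministic set
$$\{(r-EG_0(w),\ r-EG_T(w))\}_w.$$
Both coordinates are nonincreasing in $w$. So along this set their difference is a 1-Lipschitz function $\phi$ of their sum. Extending $\phi$ to the line, we get
$$Y-Y'=\phi(Y+Y')+o_P(\sqrt{NT}).\tag{2.8}$$

But $(Y,Y')$ is a sum of $n$ independent pairs of indicators, each with both means equal to $r/n$. The outcomes $(1,0)$ and $(0,1)$ are therefore equally likely. A point that starts in $B_0\setminus B_T$ never moves with probability $1-O(\varepsilon T)$. So there are at least $cNT$ discordant pairs with probability tending to one. Given the sum of each pair, $Y+Y'$ is fixed, while $Y-Y'$ is a sum of that many independent fair signs. Hence (2.8) is impossible, and the theorem is proved. ∎

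## 3. Classes attaining the bound.

Let $V=\max(1,\lfloor n^v\kappa^{-6}\rfloor)$. Divide the range of $\operatorname{dist}(x\cdot e_1,n^{-4}\mathbb Z)$ into $V$ equal intervals. Their preimages $Q_1,\dots,Q_V$ partition $E^k$ into finely interlaced stripes, which we call colors.

**DEFINITION 3.1.** The class $\mathscr S^{(v)}$ consists of the sets
$$\bigcup_{i=1}^V\big(B(x_i,\rho)\cap Q_i\big),\qquad\rho>0,\quad\max_i|x_i-x_1|\le\rho/2.$$
Ties are broken lexicographically in $(\rho,\xi_1x_1,\dots,\xi_Vx_V)$, where the $\xi_i$ are independent fair signs.

This class contains the balls, and its VC dimension is at most $(k+1)V$. Each member lies between $B(x_1,\rho/2)$ and $B(x_1,3\rho/2)$. Dilating all the balls about $x_1$ produces a nested family with continuously varying volume. So the class is regular of order $v$. For $r>V$, compactness shows that $S_n$ exists almost surely.

**THEOREM 3.1.** *Let $0\le v\le2/(k+6)$, $\mathscr S=\mathscr S^{(v)}$ and $r=\lceil nh_*^k\rceil$. Uniformly over $\mathscr F$, w.o.p.,*
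$$|\theta_n-\theta|\le C(\log n)^6\,n^{-(2+v)/(k+7)}.$$
*In particular, the exponent in Theorem 2.1 is exact.*

PROOF. Put $h=h_*$, $\varepsilon=h^2$, $N=nh^kf(\theta)$, $M=N\varepsilon^2$ and $\delta=\kappa(V/M)^{1/3}$. Then
$$M\ge cn^v,\qquad h\asymp M^{-1/3}n^{-v/6},\qquad\delta\to0,\qquad h\le C\delta/\kappa.$$
Choose $x_0$ within $n^{-4}$ of $\theta$, with first coordinate in $n^{-4}\mathbb Z$, and use $y=(x-x_0)/h$. The reflection $y\mapsto-y$ preserves every color.

Write $\nu=N(1+\varepsilon g)$. On bounded sets $g=-P+O(h)$, where $P$ is a uniformly positive definite quadratic form. The integral of a bounded Lipschitz function over one color of a ball of bounded radius is $1/V$ times its integral over the ball, up to $O(n^{-3}/V)$.

Define $\rho_*\asymp1$ by $\nu(B(0,\rho_*))=r$, and let $\Pi_i(x,\rho)=\Pi(B(x,\rho)\cap Q_i)$. Put $d=\min(1,|x|)$. Lemma 2.1 for differences of balls gives, w.o.p. for all $i$, all $x$ and $|\rho-\rho_*|\le\delta$,
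$$\frac V{N\varepsilon}\big[\Pi_i(x,\rho)-\Pi_i(0,\rho)\big]\le-cd^2+Chd+C\kappa^{-1/2}\delta^{3/2}d^{1/2}+C\delta^3.\tag{3.1}$$
For distant $x$ we have used the majorant in Definition 2.1. The right side is always at most $o(\delta^2)$, and it is at most $-c\delta^2$ when $|x|>\delta$.

It follows that no member of radius at most $\rho_*-\delta$ holds $r$ points, whereas $B(0,\rho_*+\delta/2)$ does. So the radius of $S_n$ is within $\delta$ of $\rho_*$.

Suppose some center of $S_n$ has $|x_i|>\delta$. Move all such centers to $0$. By (3.1) this gains at least $cN\varepsilon\delta^2/V\ge c\kappa^2M$ points. Then reduce the radius by $n^{-2}$. This loses at most $C\kappa$ points of each color, by Lemma 2.1, and it leaves a set of smaller volume than $S_n$. This is a contradiction. Thus w.o.p. $S_n$ equals the first minimizer $\tilde S$ subject to $|\rho-\rho_*|\le\delta$ and $\max|x_i|\le\delta$. If no such set holds $r$ points, put $\tilde S=B(0,\rho_*)$.

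Consider the operation that changes the sign of $\xi_i$ and reflects the observations of color $i$ in the shell $\big||y|-\rho_*\big|\le2\delta$. It reflects the $i$th piece of $\tilde S$ and leaves the other pieces unchanged. Hence it changes the sign of
$$m_i=\int_{\tilde S\cap Q_i}y\,dy,\qquad|m_i|\le C\delta/V.$$

These $V$ operations commute and preserve Lebesgue measure, and the likelihood factors over colors. Given the orbit of the data and the signs $\xi_i$, the $V$ orientations are therefore independent. Their log odds are $\pm\Lambda_i$, where
$$\Lambda_i=\sum\log\frac{\nu(y)}{\nu(-y)},$$
summed over the shell points of color $i$.

Each term is $O(\varepsilon h)$. The variance of $\Lambda_i$ is $O(\varepsilon^2h^2N\delta/V)=O(\kappa^3h^2/\delta^2)$, and by the symmetry of the shell so is its mean. Bernstein's inequality gives $|\Lambda_i|\le C\kappa^3h/\delta$ w.o.p. Hoeffding's inequality, conditionally on the orbit, now yields
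$$\Big|\sum_i m_i\Big|\le C\kappa^3h+C\kappa\delta V^{-1/2}\le C\kappa^3h$$
w.o.p. Since $|\tilde S|\asymp1$, multiplying by $h$ completes the proof. ∎

REMARK. By the Borel–Cantelli lemma this is also an almost sure rate, as in Theorem 3.1 of [13]. For $v=0$ the class is simply the class of balls.

## 4. A special class: convex sets in the plane.

Let $k=2$, and let $S_n$ be the convex set of least area holding $r$ observations. It is a polygon with vertices among the data. It is almost surely unique, since distinct such polygons have distinct areas. Let $\mu_n$ be the centroid of the level set $\{f\ge\lambda\}$ of probability $r/n$.

**THEOREM 4.1.** *There is $p_0=p_0(L)>0$ with the following property. Let $n^{2/3+\gamma}\le r\le p_0n$ for a fixed $\gamma>0$, and put $a_n=n^{3/14}r^{-4/7}$. For every $\eta>0$, uniformly over $\mathscr F$,*

(i) *$|\theta_n-\mu_n|\le n^\eta a_n$ w.o.p.;*

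(ii) *$\sup_xP(|\theta_n-x|\le n^{-\eta}a_n)\to0$.*

We first set up the proof. Put $h=(r/n)^{1/2}$, $y=(x-\theta)/h$, $\varepsilon=h^2$, $N=r\lambda$ and $\nu=N(1+\varepsilon g)$. Let
$$M=N\varepsilon^2\ge cn^{3\gamma},\qquad\ell=M^{-1/7},\qquad\delta=\kappa\ell^2,\qquad\omega=\ell^{5/2}.$$
Then $h\omega\asymp a_n$.

Let $K=\{g\ge0\}$. For small $p_0$, Taylor's formula and Definition 2.1 give the following, with uniform constants. The set $K$ is convex and lies between $B(0,c)$ and $B(0,C)$. Its curvature lies between $c$ and $C$. The function $g$ has bounded $C^2$ norm near $K$, is bounded above, and satisfies $|g|\ge c\min(1,\operatorname{dist}(\cdot,\partial K))$.

For (i) we may take $\Pi$ to be a Poisson process with mean $\nu$. Conditioning on its having $n$ points multiplies failure probabilities by only $O(\sqrt n)$. Put $W=(\Pi-\nu)/(N\varepsilon)$, so that
$$H(S)=\frac{\Pi(S)-N|S|}{N\varepsilon}=\int_Sg+W(S).$$

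**LEMMA 4.1.** *Let $Z$ be a centered Poisson process of intensity at most $\Lambda$ on a rectangle $R$. For $p\ge1$, the supremum of $|Z|$ over convex subsets of $R$ has $L^p$ norm at most $Cp(\sqrt{\Lambda|R|}+1)$.*

PROOF. By Jensen's inequality we may add an independent centered process and make the intensity constant. By affine invariance we may take $R$ to be the unit square. Its convex subsets have $L^2$ bracketing entropy $O(1/u)$ at scale $u$ ([4], [20, Corollary 2.7.9]). Given $j$ points, the supremum of $|\Pi(S)-j|S||$ thus has mean $O(\sqrt j)$ [20, Theorem 2.14.2]. By bounded differences its $L^p$ norm is $O(\sqrt{pj})$. Averaging over the Poisson variable $j$, and adding $|j-Ej|$, gives the claim. ∎

Every planar convex body lies in a rectangle of at most twice its area. Discretize these rectangles inside the disc of radius $\exp((\log n)^{3/2})$, which holds all the data w.o.p. A family of $\exp(C(\log n)^{3/2})$ rectangles suffices, at an extra area of $1/N$. Taking $p=\kappa$ in Lemma 4.1, we find that w.o.p. every convex $S$ in the disc satisfies
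$$|W(S)|\le C\kappa\big(\sqrt{|S|/M}+1/M\big).\tag{4.1}$$
Call this event $\Omega$.

Let $\zeta(s)$ be the point of $\partial K$ at polar angle $s$. Let $l_s$ be the linear functional with $l_s(\zeta(s))=1$ and $l_s\le1$ on $K$. Describe the boundary of a convex body $S$ about the origin as $(1+u_S(s))\zeta(s)$. Put $d(S)=\max|u_S|$ and $\mathscr C(d)=\{S:d(S)\le d\}$. Throughout, $d\le d_0$ for a small constant $d_0$.

The curvature bounds have three consequences. The chord of $(1-d)K$ on the line $l_s=1-2d$ has length at least $c\sqrt d$. The cap $(1+d)K\cap\{l_s\ge1-2d\}$, and any segment in the annulus $(1+d)K\setminus(1-d)K$, have diameter $O(\sqrt d)$. The part of this annulus over an arc of length $O(\sqrt d)$ fits in a rectangle of area $O(d^{3/2})$, which we call a *$d$-box*. On $\Omega$, if $d\ge\delta$, then $W=o(d^{5/2})$ for all convex subsets of a $d$-box.

Let $a(s)=-|\zeta|^2\,\zeta\cdot\nabla g(\zeta)$. This function is Lipschitz and lies between $c$ and $C$. For an arc $I$ with sector $\Sigma_I$, and a shift $|t|\le\sqrt\kappa\,\ell^2=o(\delta)$, define
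$$U_I(S,t)=W(S\cap\Sigma_I)-W(K\cap\Sigma_I)-\tfrac12\int_Ia\,(u_S-t)^2ds.$$
This is additive in $I$. We omit $I$ when it is the whole circle. Integration in polar coordinates gives
$$H(S)-H(K)=U(S,0)+O(d(S)^3).\tag{4.2}$$
On $\Omega$ we also have
$$|U_I(S,t)|\le Cd^{5/2}\quad\text{if }S\in\mathscr C(d),\ d\ge\delta,\ |I|=O(\sqrt d).\tag{4.3}$$

**LEMMA 4.2.** *On $\Omega$, if $\delta\le d=d(S)\le d_0$, then some $S'\in\mathscr C(d)$ has $U(S',t)\ge U(S,t)+cd^{5/2}$.*

PROOF. It suffices to increase $\int_Sg$ by $cd^{5/2}$ through a change inside one $d$-box. The noise and the shift then contribute $o(d^{5/2})$, and (4.2) contributes $O(d^3)$. Fix a small $\alpha>0$.

Suppose $u_S(s)\ge\alpha d$ for some $s$. Take $S'=S\cap\{l_s\le1\}$. We have $g\le0$ on the part removed. The set $S$ contains the triangle with apex $(1+\alpha d)\zeta(s)$ based on the chord described above. The portion of this triangle with $l_s\ge1+\alpha d/2$ has area at least $c\alpha^2d^{3/2}$, and there $g\le-c\alpha d$.

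Otherwise $S\subset(1+\alpha d)K$, and $u_S(s)=-d$ for some $s$. Since $S\supset(1-d)K$, we then have $l_s\le1-d$ on $S$. Let $S'$ be the convex hull of $S$ and $\zeta(s)$. Each added point is joined to $\zeta(s)$ by a segment in the annulus, so it lies in a $d$-box. Consider the triangle with apex $\zeta(s)$ based on the same chord. Its portion with $1-d<l_s<1-d/2$ is added, has area at least $cd^{3/2}$, and lies in $(1-d/4)K$. It contributes at least $cd^{5/2}$, with $c$ free of $\alpha$. The added points outside $K$ cost at most $C\alpha d^{5/2}$. ∎

Let $S^t$ maximize $U(\cdot,t)$ over $\mathscr C(d_0)$. It exists by upper semicontinuity. On $\Omega$, Lemma 4.2 gives $S^t\in\mathscr C(\delta)$.

Two sets $S,S'\in\mathscr C(d)$, $\delta\le d\le d_0/2$, can be *spliced* along an arc $I$. First intersect both with the half-planes $l_s\le1-2d$ at the two endpoints $s$ of $I$. Their radial functions now agree near these endpoints. Use the first on $I$ and the second off $I$. The resulting set is connected and locally convex, hence convex, and it belongs to $\mathscr C(2d)$. The cuts affect only arcs of length $O(\sqrt d)$. By (4.3), the splice has value
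$$U_I(S,t)+U_{I^c}(S',t)+O(d^{5/2}).$$
Splicing with $S^t$ shows that, on $\Omega$,
$$U_I(S,t)\le U_I(S^t,t)+Cd^{5/2}\quad\text{for all }S\in\mathscr C(d).\tag{4.4}$$

Define $\Phi_I(t)=\sup\{U_I(S,t):S\in\mathscr C(2\delta)\}$. These processes are independent over disjoint arcs, and they have bounded second moments by Lemma 4.1. On $\Omega$,
$$\Phi_I(t)=U_I(S^t,t)+O(\delta^{5/2}).\tag{4.5}$$

**LEMMA 4.3.** *$|E\Phi_I(t)-E\Phi_I(0)|\le C\delta^{5/2}$, whatever the length of $I$.*

PROOF. The class $(1+t)\mathscr C(2\delta)$ lies between $\mathscr C(\delta)$ and $\mathscr C(3\delta)$. By (4.4), using it in the definition of $\Phi_I(t)$ changes the expectation by $O(\delta^{5/2})$. The complement of $\Omega$ is negligible by the Cauchy–Schwarz inequality.

Put $W'(A)=W((1+t)A)$. Since $u_{(1+t)S}-t=(1+t)u_S$, the quantity $U_I((1+t)S,t)$ is the sum of three terms: $U_I(S,0)$ with $W'$ in place of $W$, a centered variable free of $S$, and an error $O(\delta^3)$.

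The intensity underlying $W'$ is $(1+t)^2\nu((1+t)y)$, which differs from $\nu$ by $O(N\delta)$ near $\partial K$. We can therefore couple the processes so that $N\varepsilon(W'-W)$ is there a difference of two centered Poisson processes of intensity $O(N\delta)$. Cover the annulus by $O(\delta^{-1/2})$ boxes and apply Lemma 4.1. The two suprema differ in expectation by at most
$$C\delta^{-1/2}\,\frac{\sqrt{N\delta^{5/2}}+1}{N\varepsilon}\le C\delta^{5/2}.\qquad∎$$

Write $X\prec Y$ if, for every $\eta>0$, $|X|\le n^\eta Y$ w.o.p. The next lemma supplies the cancellation along the boundary.

**LEMMA 4.4.** *Uniformly over arcs of length at least $\ell$, the Lipschitz constant of $\Phi_I$ on $[-\ell^2,\ell^2]$ is $\prec\omega$.*

PROOF. Write $|I|=m\ell$ and $X_I(\tau)=\ell^{-5}\Phi_I(\ell^2\tau)$. Let $\operatorname{Lip}_I(T)$ be the Lipschitz constant of $X_I$ on $[-T,T]$. The function $\Phi_I(t)+\frac12t^2\int_Ia$ is a supremum of affine functions, so $X_I(\tau)+Cm\tau^2$ is convex. Hence, for $0<\varrho\le1$,
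$$\operatorname{Lip}_I(T)\le\varrho^{-1}\max|X_I(\tau+\varrho)-X_I(\tau)|+Cm\varrho,\tag{4.6}$$
where the maximum is over adjacent points of $\varrho\mathbb Z\cap[-T-2,T+2]$.

Let $\mathcal P(\beta)$ be the assertion that $\operatorname{Lip}_I(T)\prec m^\beta$, uniformly in $I$, for every fixed $T$. By (4.3), $X_I\prec m$. So (4.6) with $\varrho=1$ gives $\mathcal P(1)$.

Assume $\mathcal P(\beta)$ with $\frac12<\beta\le1$. Divide $I$ into $q=\lfloor m^{1-1/(2\beta)}\rfloor$ arcs $J$ of equal length $b\ell$, so that $b\asymp m^{1/(2\beta)}$. Put $\varrho=b^{-1/2}$. By (4.5) and additivity,
$$X_I-\sum_JX_J\prec q.$$
The increments $X_J(\tau+\varrho)-X_J(\tau)$ are independent. They are $\prec\varrho b^\beta$ by assumption, and their means are $\prec1$ by Lemma 4.3. Truncate them at $n^\eta\varrho b^\beta$. This changes their means negligibly, since their second moments are polynomially bounded. By Hoeffding's inequality their sum is $\prec q+\sqrt q\,\varrho b^\beta$. Now (4.6) gives
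$$\operatorname{Lip}_I(T)\prec mb^{-1/2}+m^{1/2}b^{\beta-1/2}\asymp m^{1-1/(4\beta)}.$$
Thus $\mathcal P(\beta)$ implies $\mathcal P(1-1/(4\beta))$. Starting from $1$ we obtain $\mathcal P((j+1)/(2j))$ for every $j$, and hence $\mathcal P(\frac12)$. On the original scale the Lipschitz constant is $\prec\ell^3m^{1/2}\le C\omega$. ∎

PROOF OF THEOREM 4.1. Fix a small $\eta>0$. We work on the intersection of $\Omega$ with the event that the Lipschitz constants in Lemma 4.4 are at most $n^\eta\omega$ for all the arcs $I=[0,j\ell)$.

*Step 1. Near maximizers.* Suppose $|t|\le\ell^2/2$, $S\in\mathscr C(d_0)$, and $U(S,t)\ge U(S^t,t)-w$ with $\delta^{5/2}\le w=o(1)$. Lemma 4.2 gives $d(S)\le Cw^{2/5}$. Applying (4.4) to $I^c$ and to $I$, and using (4.5), we get
$$U_I(S,t)\ge\Phi_I(t)-Cw,\qquad U_I(S,t\pm\omega)\le\Phi_I(t\pm\omega)+Cw.$$
But $U_I(S,t\pm\omega)-U_I(S,t)=\pm\omega\int_Ia(u_S-t)+O(\omega^2)$. Therefore
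$$\Big|\int_Ia\,(u_S-t)\Big|\le C(w/\omega+n^\eta\omega).\tag{4.7}$$
This extends to all arcs $[0,s)$, since $\ell w^{2/5}\le w/\omega$. Integrating by parts, and using $d(S)^2\le Cw/\omega$, we obtain for $\varphi=1,y_1,y_2$
$$\int_S\varphi-\int_K\varphi=t\int\varphi(\zeta)|\zeta|^2ds+O(w/\omega+n^\eta\omega).\tag{4.8}$$

*Step 2. A near maximizer with exactly $r$ points.* Put $t_0=n^{2\eta}\omega$, which is at most $\ell^2/2$ if $\eta$ is small. By (4.8),
$$|S^{\pm t_0}|-|K|=\pm(2+o(1))|K|t_0.$$
For $S\in\mathscr C(\delta)$, the identity $\nu(K)=r$ and (4.1) give $\Pi(S)-r=N(|S|-|K|+o(\omega))$. Hence $\Pi(S^{-t_0})<r<\Pi(S^{t_0})$.

For $t=\pm t_0$, (4.7) shows that $U(S,t)-U(S,0)=O(t_0^2)$ both for $S=S^t$ and for $S=S^0$. So $S^{\pm t_0}$ are within $Ct_0^2$ of maximizing $U(\cdot,0)$. By (4.4) on the complementary arc, the same is true of their restrictions to any arc, and hence of any splice of the two.

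Pass from $S^{-t_0}$ to $S^{t_0}$ by splicing along $[0,j\ell)$, $j=1,2,\dots$. Consecutive sets differ within boundedly many $\delta$-boxes. So one of them holds between $r$ and $r+CN\delta^{3/2}$ points. Intersect it with the half-plane $l_0\le1-z$, and increase $z$ from $-2\delta$. The points leave one at a time, almost surely. By (4.1), more than the surplus has left when $z=C'\delta$, if $C'$ is large. By (4.3), we reach a convex set $T\in\mathscr C(C'\delta)$ with
$$\Pi(T)=r,\qquad U(T,0)\ge U(S^0,0)-Ct_0^2.$$

*Step 3. Proof of* (i). We have $|S_n|\le|T|$ and $\Pi(S_n)\ge r$, so $H(S_n)\ge H(T)$. By (4.1), $\int_{S_n\triangle K}|g|\to0$. Thus $|S_n\triangle K|\to0$, and by convexity $d=d(S_n)\to0$. By (4.2), $S_n$ is within $C(t_0^2+d^3)$ of maximizing $U(\cdot,0)$. Lemma 4.2 then gives $d^{5/2}\le Ct_0^2$.

We may now use (4.8) with $t=0$ and $w=Ct_0^2$. The centroids of $S_n$ and $K$ differ by $O(n^{4\eta}\omega)$. Since $\eta$ is arbitrary, this proves (i). It also proves $d(S_n)\prec\ell^2$.

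*Step 4. Proof of* (ii). Return to samples of size $n$. Let $d=n^\eta\ell^2$, and compare the sample with its translate by a vector $b$, $|b|\le n^{-\eta}\omega$. Under either law, $S_n\in\mathscr C(2d)$ w.o.p.

Retain the observations in the annulus $(1+2d)K\setminus(1-2d)K$, and record of the others only whether they are inside or outside it. On the annulus the two mean densities differ by $O(N\varepsilon|b|)$. The inner and outer mean counts are at least $cN$. They change by $O(N\varepsilon|b|d)$, because translation preserves area and $g=O(d)$ near the annulus. So the reduced observations satisfy
$$n\chi^2\le CM|b|^2d\le Cn^{-\eta}.$$

The reduced samples can thus be coupled to agree with probability tending to one. They determine the count of every set in $\mathscr C(2d)$, so by uniqueness the two selected sets then agree. Hence the laws of $S_n$ and $S_n+b$ are within $o(1)$ in total variation.

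For any fixed $j$, a disc of radius $n^{-2\eta}\omega$ has $j$ disjoint translates by such vectors $b$. The centroid falls in each with the same probability, up to $o(1)$. That probability must therefore tend to zero. This proves (ii). ∎

**COROLLARY 4.1.** *For planar convex sets and $r=\lfloor n^{17/22}\rfloor$, we have $R_n=n^{-5/22+o(1)}$, and no $r$ in the range of Theorem 4.1 gives a better exponent. If $f\in\mathscr F$ is symmetric about $\theta$ and $r=\lfloor p_0n\rfloor$, then $|\theta_n-\theta|=n^{-5/14+o_P(1)}$.*

PROOF. Since $g(y)-g(-y)=O(h)$ near $K$, we have $|K\triangle(-K)|=O(h)$, and so $|\mu_n-\theta|\le Cr/n$. At $r=\lfloor n^{17/22}\rfloor$, both $r/n$ and $a_n$ are of order $n^{-5/22}$. Part (i) gives the upper bound.

For $r\le n^{17/22+\eta}$, part (ii) gives $R_n\ge n^{-5/22-2\eta}$ for large $n$. For larger $r$, use the density $p_1$ of Section 2. It has $|\mu_n-\theta|\asymp r/n$, and by (i) this bias dominates. Finally, under symmetry $\mu_n=\theta$, so the last assertion follows from (i) and (ii). ∎

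REMARKS. By Theorem 2.1, the convex sets beat every regular class of bounded VC dimension by a power of $n$. They match the best regular class of order $v=1/22$. This agrees with the proof, which at the best $r$ divides the boundary into about $1/\ell\asymp n^{1/22}$ arcs.

The restriction to the plane matters in Lemma 4.4, where the cost of a splice does not grow with the length of the arc. We have not determined the exponent for convex sets when $k\ge3$.
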